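\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\X}{\bm{X}}
\newcommand{\yv}{\bm{y}}
\newcommand{\xv}{\bm{x}}
\newcommand{\zv}{\bm{z}}
\newcommand{\xs}{\bm{x}^*}
\newcommand{\sv}{\bm{s}^*}
\newcommand{\svt}{\bm{s}^{*\top}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Rcl}{R_n^{\mathrm{cl}}}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator{\imp}{imp}
\DeclareMathOperator{\err}{err}

\title{Is Training a Classifier Without Labels\\ Anything More Than Clustering?}
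\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A classifier is $\yv$-free if it thresholds a weighted sum of the training labels, with weights of either sign that were computed without the labels. We determine, up to logarithmic factors, what such classifiers can achieve on every hypothesis class that contains the two constant classifiers. For every covariate distribution, their minimax excess risk is matched within a factor $O(\log^3 n)$ by an unsupervised partition with a majority vote in each cell, and a nearly logarithmic factor is unavoidable. Over all distributions, excess risk $\eps$ takes about $\Pi^*(1/\eps)/\eps^2$ observations, where $\Pi^*$ is the \emph{dual} shatter function of the class. Thus every learnable class can be learned $\yv$-free, but no infinite one at the supervised rate. Decision stumps in $d$ dimensions require $\Theta_d(\eps^{-(d+2)})$ observations, whereas supervised training needs $O(\eps^{-2}\log d)$.
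\end{abstract}

\section{INTRODUCTION}

Supervised training uses the labels twice: to decide how observations should be compared, and to say what should be predicted. \citet{allerbo} asked whether the first use can be dropped. They wrote standard models as smoothers, $\hat f^*=\svt\yv$, and chose the weights $\sv$ without seeing the labels $\yv$. In their experiments, this often did as well as ordinary training. They hypothesized that an optimal model can always be put in this form, and that supervised and unsupervised learning are therefore closely related.

Their Figure 1 shows the simplest case: divide the input space into cells without the labels, then let the labels name each cell. A general smoother appears to be far more powerful. Its weights may be negative, may cancel, and may reach across the whole input space. They may come from any kernel, or from a neural network trained on random labels. In regression, this freedom is what allows an additive model to escape the curse of dimensionality that a partition suffers from.

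For classification with noisy labels, it turns out to give almost nothing. The simplest case is essentially the general one, and this lets us calculate the cost of withholding the labels.

Our \textbf{main contribution} is to \textbf{prove} that \textbf{$\yv$-free classification is equivalent to clustering}, in terms of minimax excess risk and up to logarithmic factors. Specifically, we
\begin{itemize}[leftmargin=6mm]
\item show that the weights of an accurate $\yv$-free classifier \emph{must be local} (Theorem~\ref{thm:local});
\item characterize the $\yv$-free minimax risk for \emph{every class and every covariate distribution}, and show that clustering attains it (Theorem~\ref{thm:main});
\item find the \emph{exact exponent} of the distribution-free sample complexity of every VC class (Theorem~\ref{thm:dual}), and the exact order for stumps and halfspaces (Theorem~\ref{thm:stumps}).
\end{itemize}

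The results confirm the proposed link to unsupervised learning and, in the minimax sense, refute the optimality hypothesis for classification. They concern sample sizes, and we do not claim that the partitions can be found efficiently. Appendix~\ref{sec:proofs} contains the proofs.

\section{NOTATION}

The training data $(\xv_i,y_i)_{i=1}^n$ and the test pair $(\xs,y^*)$ are i.i.d.\ in $\Xc\times\{\pm1\}$. We collect the training covariates in $\X$ and the labels in $\yv$. The covariates have distribution $\mu$, and $f(\xv):=\E(y|\xv)$. Throughout, $\Hc$ is a class of functions $\Xc\to\{\pm1\}$ that \emph{contains the two constant functions}, and $\err(h):=\Pb(h(\xs)\ne y^*)$. The letters $c$ and $C$ denote positive absolute constants, $\log$ is the natural logarithm, and $\sgn(0)=1$. We make the usual measurability assumptions.

A \emph{$\yv$-free classifier} predicts
\[
\hat y^*=\sgn(b^*+\svt\yv),
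\]
where $(b^*,\sv)\in\R\times\R^n$ is any function of $\X$, $\xs$, and a random variable $\omega$ that is independent of the data. The variable $\omega$ may hold random labels, initial parameters, or unlimited unlabeled data. The excess risk is
\[
\Ec(f):=\Pb(\hat y^*\neq y^*)-\inf_{h\in\Hc}\err(h),
\]
with the probability taken over all randomness. If $f=wh$ with $h\in\Hc$ and $w:\Xc\to[0,1/2]$, then $h$ is a Bayes classifier, and
\begin{equation}\label{eq:excess}
\Ec(wh)=\E\big(w(\xs)\one\{\hat y^*\ne h(\xs)\}\big).
\end{equation}
We call a classifier \emph{$\eps$-accurate} for $(\Hc,\mu)$ if $\Ec(wh)\le\eps$ for all such $h$ and $w$. The lower bounds in our four theorems assume no more than this, and allow the classifier to know $\mu$. The upper bounds hold for every $f$.

For a finite partition $\Pc$ of $\Xc$, the cell that contains $\xv$ is $\Pc(\xv)$, and the \emph{impurity} of $h$ is
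\[
\imp(h,\Pc):=\sum_{U\in\Pc}\min\big\{\mu(U\cap\{h=1\}),\ \mu(U\cap\{h=-1\})\big\}.
\]
A \emph{clustering classifier} draws a finite partition independently of the data and uses $b^*=0$ and $s_i^*=\one\{\xv_i\in\Pc(\xs)\}$.

\section{RELATED WORK}

\textbf{Training Without the Outputs:}
\citet{allerbo} construct $\yv$-free smoothers from ridge regression, splines, nearest neighbors, random forests, and neural networks. Thresholding any of these smoothers gives a classifier of the form above. Their risk bound concerns linear ridge regression, and their evidence for classification is empirical. Labeling clusters is also standard in semi-supervised learning \citep{rigollet}, where the labels are assumed to respect the clusters. We make no such assumption.

\textbf{Smoothers as Classifiers:}
\citet{stone} gave conditions under which $\yv$-free weights are universally consistent. For regression with nonnegative weights, his conditions, which include locality, are also necessary. Theorem~\ref{thm:local} is a finite-sample necessity result for signed weights and the zero-one loss. Thresholded local polynomial smoothers are minimax optimal when $f$ is smooth \citep{audibert}. Here, only the \emph{sign} of $f$ is restricted.

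\textbf{Lower Bounds for Linear Methods:}
Under the squared loss, linear estimators are known to be suboptimal for spatially inhomogeneous functions \citep{korostelev,donoho,imaizumi}. Such bounds do not transfer to classification, since a poor estimate of $f$ can have the correct sign. A second line of work bounds the dimension of any feature space that represents $\Hc$ \citep{bendavid,kamath,barzilai}. The closest result is that of \citet{kamath}, who bound the sample complexity of kernel methods from below by an approximate dimension. For a fixed $\mu$, that dimension is at most the size of an $\eps$-cover of $\Hc$, which for stumps is $O(d/\eps)$. It therefore cannot detect the $\eps^{-(d+2)}$ cost that we find. Our argument uses linearity in the labels instead.

\textbf{Partitions of Set Systems:}
The dual shatter function governs spanning trees with few crossings \citep{chazelle}, and finite VC dimension gives nearly homogeneous partitions \citep{lovasz}. Our upper bounds belong to this tradition. They use the one-inclusion graph in the manner of \citet{hlw} and \citet{haussler}, the greedy choice of centers of \citet{mettu}, and the packing argument of \citet{benedek}. The main new ingredient is the converse, namely that no smoother does substantially better than these partitions.

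\section{WHAT MUST $\yv$-FREE WEIGHTS LOOK LIKE?}

Suppose that some $h\in\Hc$ separates $\xs$ from a region $W$, and that the labels are very noisy outside $W$ but much more reliable inside it. If the smoother gives positive weight to $W$, it errs when the Bayes classifier is $h$. If it gives negative weight to $W$, it errs when the Bayes classifier is constant. Without $\yv$, it cannot tell these cases apart, so the weight must be close to zero.

This reasoning does not by itself rule out large weights that cancel. Nor can we tailor the noise to one test point, since a single $f$ must serve for all of them. The proof overcomes both problems by perturbing the noise level at random, cell by cell, while refining a partition one hypothesis at a time. Theorem~\ref{thm:local} says that almost $1/\eps$ refinements can be made before the cell of $\xs$ loses half of the vote.

\begin{thm}\label{thm:local}
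Let $\kappa:=4\cdot10^4$ and $0<\eps\le 1/e$, and let a $\yv$-free classifier be $\eps$-accurate for $(\Hc,\mu)$. Fix $K\ge0$ and $h_1,\dots,h_K\in\Hc$, and let
\[
I:=\{i:\ h_k(\xv_i)=h_k(\xs)\text{ for all }k\le K\}.
\]
Then, for every $t\in(0,1]$, with probability at least $1-\kappa\eps\,\big(1/t+2K\log(1/\eps)\big)$,
\[
\sum_{i\in I}s_i^*>\frac12\sum_{i=1}^ns_i^*>0
\qquad\text{and}\qquad |I|>\frac4{t^2}.
\]
\end{thm}

\section{$\yv$-FREE CLASSIFICATION IS CLUSTERING}

\subsection{The Minimax Risk for a Given Covariate Distribution}

Fix $\Hc$ and $\mu$. Let $R_n$ be the infimum of $\sup_f\Ec(f)$ over all $\yv$-free classifiers, and let $\Rcl$ be the infimum over clustering classifiers only. Both turn out to be governed by one geometric quantity.

A finitely supported distribution $Q$ on $\Hc$ defines the pseudometric
\[
\Delta_Q(\xv,\xv'):=\Pb_{h\sim Q}\big(h(\xv)\neq h(\xv')\big),
\]
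with closed balls $B_Q(\xv,r)$. Let
\[
r_Q(\xv):=\min\big\{r>0:\ n\,\mu(B_Q(\xv,r))\ge r^{-2}\big\},
\qquad
\rho_n:=\sup_Q\ \E\, r_Q(\xs).
\]
Thus $r_Q(\xv)\in[n^{-1/2},1]$ is the smallest radius at which a vote within the ball has a standard error no larger than the radius.

\begin{thm}\label{thm:main}
For every $\Hc$, every $\mu$, and every $n\geq2$,
\[
\frac{c\,\rho_n}{\log^3n}\ \le\ R_n\ \le\ \Rcl\ \le\ 30\,\rho_n .
\]
More precisely, if some $\yv$-free classifier is $\eps$-accurate for $(\Hc,\mu)$, then $\rho_n\le C\eps\log^3n$. Hence a clustering classifier with the same $n$ has excess risk $O(\eps\log^3n)$ for every $f$.
\end{thm}

\begin{remark}
The constants do not depend on $\Hc$, on $\mu$, or on the dimension, and $\Hc$ may have infinite VC dimension. The original classifier only has to work when the Bayes classifier lies in $\Hc$, while the clustering classifier competes with $\Hc$ for arbitrary labels.
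\end{remark}

\subsection{Is a Logarithmic Factor Needed?}

Proposition~\ref{prop:log} shows that it is. The smoother behind it is the low-degree algorithm of \citet{lmn}, with damped coefficients, evaluated at a noisy copy of the test point.

\begin{prop}\label{prop:log}
Let $\mu$ be uniform on $\{\pm1\}^d$ with $d=10\lceil\log_2n\rceil$, and let $\Hc$ consist of the constants and the functions $\xv\mapsto\pm x_j$. Then, for all large $n$,
\[
\Rcl\ge\frac15\qquad\text{and}\qquad R_n\le C\,\frac{\log\log n}{\log n}.
\]
\end{prop}

\section{HOW MUCH DATA DOES $\yv$-FREE CLASSIFICATION NEED?}

\subsection{Arbitrary VC Classes}

Let $N(\eps)$ be the smallest $n$ for which a single $\yv$-free classifier has excess risk at most $\eps$ for all $\mu$ and $f$. The dual shatter function counts the cells that $K$ hypotheses can create:
\[
\Pi^*(K):=\max_{h_1,\dots,h_K\in\Hc}\big|\{(h_1(\xv),\dots,h_K(\xv)):\xv\in\Xc\}\big|,\qquad \Pi^*(0):=1.
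\]
The dual VC dimension $v^*$ is the largest $K$ with $\Pi^*(K)=2^K$. If $\Hc$ has VC dimension $v$, then $v^*<2^{v+1}$ \citep{assouad}. For comparison, the supervised sample complexity is of order $v/\eps^2$ \citep[see, e.g.,][]{massart}.

\begin{thm}\label{thm:dual}
For every $\Hc$ of finite VC dimension and every $0<\eps\le c$,
\[
\frac{c}{\eps^2}\,\Pi^*\!\left(\left\lfloor\frac{c}{\eps\log(1/\eps)}\right\rfloor\right)
\ \le\ N(\eps)\ \le\
\frac{4}{\eps^2}\,\Pi^*\!\left(\left\lfloor\frac{2v^*}{\eps}\right\rfloor\right).
\]
The upper bound is attained by clustering the points $\xv_1,\dots,\xv_n,\xs$ and taking a majority vote in a random half of the cluster of $\xs$.
\end{thm}

\begin{cor}\label{cor:exp}
For every $\Hc$ of finite VC dimension, $N(\eps)$ is finite and
\[
\limsup_{\eps\to0}\frac{\log N(\eps)}{\log(1/\eps)}=2+\limsup_{K\to\infty}\frac{\log\Pi^*(K)}{\log K}.
\]
Moreover, $N(\eps)=O(\eps^{-2})$ if and only if $\Hc$ is finite. If $\Hc$ is infinite, then $N(\eps)\ge c\,\eps^{-3}/\log(1/\eps)$ for $\eps\le c$.
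\end{cor}

Withholding the labels thus never affects \emph{whether} a class can be learned, but for infinite classes it always affects the rate.

\subsection{Decision Stumps and Halfspaces}

For the stumps $\xv\mapsto\pm\sgn(x_j-\theta)$, the logarithm can be removed. In addition, the lower bound holds for uniform covariates, and the curse of dimensionality remains when the noise level is bounded away from $1/2$ independently of $\eps$.

\begin{thm}\label{thm:stumps}
Let $\mu$ be uniform on $[0,1]^d$, let $\Hc$ contain the stumps, and assume that $q:=\lfloor1/(16\kappa d^2\eps)\rfloor\geq 2$.
\begin{enumerate}[label=(\alph*)]
\item Every $\eps$-accurate $\yv$-free classifier has $n\ge c\,q^d/\eps^2$.
\item If $\Ec(wh)\le\eps$ is required only for $1/(128d)\le w\le1/2$, then still $n\ge q^d/2$.
\item For the class of stumps, and for the class of halfspaces in $\R^d$, $N(\eps)=\Theta_d(\eps^{-(d+2)})$ as $\eps\to0$.
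\end{enumerate}
\end{thm}

\begin{remark}
Parts (a) and (b) apply to every richer class, such as decision trees, neural networks, or sets with smooth boundaries. For none of them can a $\yv$-free classifier beat the rate $n^{-1/(d+2)}$.
\end{remark}

\begin{remark}
Stumps label $v$ points in at most $2d(v+1)$ ways, so their VC dimension satisfies $d\ge2^{v-1}/(v+1)$. The \emph{exponent} of $N(\eps)$ can hence be exponential in the VC dimension.
\end{remark}

\subsection{What About the Squared Loss?}

Classification is usually regarded as easier than regression \citep[Chapter 6]{dgl}. When a $\yv$-free smoother competes with a fixed class, the opposite can hold. Let $D(\delta)$ be the supremum, over finitely supported $\mu$, of the $\delta$-covering number of $\Hc$ in the distance $\mu(h\ne h')$. Proposition~\ref{prop:reg} follows from the predictor of \citet{forster}, and we include it for comparison.

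\begin{prop}\label{prop:reg}
If $n+1\ge 8D(\eps/8)/\eps$, there is a $\yv$-free smoother such that, for all $\mu$ and $f$,
\[
\E(y^*-\svt\yv)^2\le\inf_{h\in\Hc}\E(y^*-h(\xs))^2+\eps .
\]
For stumps, $n=O(d/\eps^2)$ suffices.
\end{prop}

\begin{remark}
If $y=h(\xv)$ exactly, the sign of this smoother has error at most $\eps$. Label noise is therefore essential in Theorem~\ref{thm:stumps}.
\end{remark}

\section{CONCLUSIONS}

We proved that a classifier whose weights ignore the labels can be replaced, at a polylogarithmic cost in minimax excess risk, by an unsupervised partition followed by a majority vote. The reason is that an unknown noise level forces the weights to be local.

As a consequence, the price of withholding the labels is about $\Pi^*(1/\eps)$, the number of cells that $1/\eps$ hypotheses can create. This price is finite for every learnable class, but already for stumps it is exponential in the dimension. Since these are worst-case statements, they are compatible with the experiments of \citet{allerbo}. They show that a guarantee of supervised performance for $\yv$-free classifiers needs more than a simple decision boundary, for instance a regular noise level or covariates of low intrinsic dimension.

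The best factor between $\Rcl$ and $R_n$ lies between $\log n/\log\log n$ and $\log^3n$, and we have not determined it. Our lower bounds also do not cover rules that use the labels to choose among smoothers, as cross-validation does.

\appendix
\section{PROOFS}\label{sec:proofs}

For a function $g:\Xc\to\R$ and a set $U\subseteq\Xc$, we write
\[
\nu(g):=\sum_{i=1}^ns_i^*g(\xv_i),\qquad \nu(U):=\nu(\one_U),\qquad A:=\nu(\Xc)=\sum_{i=1}^ns_i^*.
\]
These are functions of $(\X,\xs,\omega)$, whose distribution \emph{does not depend on $f$}. We may therefore combine, by a union bound, events that are obtained from different choices of $f$. Since $\yv$ takes finitely many values, slightly increasing $b^*$ removes all ties without changing any prediction. In the lower bounds, we thus assume that $b^*+\svt\yv\ne0$ for every $\yv$.

\begin{proof}[Proof of Theorem \ref{thm:local}]
Let $\Pc_k$ be the partition generated by $h_1,\dots,h_k$, with $\Pc_0:=\{\Xc\}$, and let
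\[
U_k:=\Pc_{k-1}(\xs)\cap\{h_k\ne h_k(\xs)\}.
\]
The sets $U_1,\dots,U_K$ and $\Pc_K(\xs)$ partition $\Xc$, so
\[
\sum_{i\in I}s_i^*=A-\sum_{k=1}^K\nu(U_k).
\]
Let $L_k:=\min\{1,|\nu(U_k)|/A\}$ if $A>0$, and $L_k:=1$ otherwise. By Lemma~\ref{lem:cut}(b) below, $\Pb(L_k\ge u)\le\kappa\eps/u$ for all $u\in(0,1]$. Hence
\[
\E L_k\le\int_0^1\min\{1,\kappa\eps/u\}\,du\le\kappa\eps\log(1/\eps).
\]
Indeed, the integral is $\kappa\eps(1+\log(1/(\kappa\eps)))$ if $\kappa\eps\le1$, and is $1$ otherwise.

By Markov's inequality and Lemma~\ref{lem:cut}(a), with at least the stated probability, we have both $\sum_kL_k<1/2$ and $\|\sv\|_2<tA/4$. On this event $A>0$, and by the Cauchy--Schwarz inequality,
\[
\frac A2<\sum_{i\in I}s_i^*\le\sqrt{|I|}\,\|\sv\|_2\le\sqrt{|I|}\,\frac{tA}4 .
\]
This gives both claims.
\end{proof}

\begin{lemma}\label{lem:test}
Let $h\in\Hc$ and $0<\eta\le w\le1/2$, and assume that $\Ec(wh)\le\eps$. Say that the test $(h,w)$ is passed if
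\[
h(\xs)\big(b^*+\nu(wh)\big)>\|\sv\|_2/8 .
\]
Then the test fails with probability at most $48\eps/\eta$.
\end{lemma}

\begin{lemma}\label{lem:cut}
Let $t\in(0,1]$, and assume that $\Ec(wh)\le\eps$ whenever $h\in\Hc$ and $t/32\le w\le1/2$. Then
\begin{enumerate}[label=(\alph*)]
\item $\Pb\big(\|\sv\|_2\ge tA/4\big)\le\kappa\eps/t$;
\item for every fixed $h\in\Hc$ and every fixed finite partition $\Pc$,
\[
\Pb\Big(\big|\nu\big(\Pc(\xs)\cap\{h\ne h(\xs)\}\big)\big|\ge tA\Big)\le\kappa\eps/t .
\]
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:test}]
Let $f=wh$, condition on $(\X,\xs,\omega)$, and suppose that the test fails. If $\sv=\bm0$, then $h(\xs)b^*<0$, since there are no ties, and so $\hat y^*\ne h(\xs)$. Otherwise, let
\[
Z:=-h(\xs)\sum_is_i^*\big(y_i-f(\xv_i)\big),
\]
so that $Z>\|\sv\|_2/8$ implies $\hat y^*\ne h(\xs)$.

A label with mean $a\in[-1/2,1/2]$ has variance $1-a^2\ge3/4$ and fourth central moment $(1-a^2)(1+3a^2)\le3(1-a^2)^2$. By independence, $\sigma^2:=\E Z^2\ge\frac34\|\sv\|_2^2$ and $\E Z^4\le3\sigma^4$. H\"older's inequality gives $\E|Z|\ge\sigma^3/(\E Z^4)^{1/2}\ge\sigma/\sqrt3$. Since $\E Z=0$,
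\[
\E Z_+\ge\frac{\sigma}{2\sqrt3}\ge\frac{\|\sv\|_2}4 .
\]
By the Paley--Zygmund inequality,
\[
\Pb\big(Z>\|\sv\|_2/8\big)\ge\frac{(\E Z_+)^2}{4\,\E Z_+^2}\ge\frac1{48}.
\]
Equation~\ref{eq:excess} now yields $\eps\ge\eta\,\Pb(\hat y^*\ne h(\xs))\ge\frac{\eta}{48}\,\Pb(\text{the test fails})$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cut}]
Let $\eta:=t/32$. By Lemma~\ref{lem:test}, each test below fails with probability at most $1536\eps/t$.

\emph{Part (a).} If the two tests $(1,\eta)$ and $(-1,\eta)$ are passed, then
\begin{equation}\label{eq:const}
|b^*|+\|\sv\|_2/8<\eta A .
\end{equation}
In particular, $\|\sv\|_2<tA/4$.

\emph{Part (b).} We first show that, for every fixed $g:\Xc\to[-1,1]$,
\begin{equation}\label{eq:g}
\Pb\Big(\big|\nu\big(g\,\one\{h\ne h(\xs)\}\big)\big|\ge tA\Big)\le 12\cdot1536\,\eps/t .
\end{equation}
For $\tau\in\{\pm1\}$, let $W:=\{h=-\tau\}$ and $u_\pm:=g_\pm\one_W/4$, where $g_\pm$ are the positive and negative parts of $g$. Consider the five tests
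\[
(1,\ \eta+\eta\one_W),\qquad(1,\ \eta+u_\pm),\qquad(h,\ \eta+u_\pm).
\]
In each of them, $w$ takes values in $[\eta,1/2]$. The two values of $\tau$ and the two tests of part (a) give twelve tests in all. Suppose that they are all passed, and take $\tau=h(\xs)$, so that $W=\{h\neq h(\xs)\}$.

The first test gives $b^*+\eta A+\eta\nu(W)>0$. By Equation~\ref{eq:const}, $\nu(W)>-2A$, and hence
\[
\tau\nu(h)=A-2\nu(W)<5A .
\]
Let $u\in\{u_+,u_-\}$. Since $(\eta+u)h=\eta h-\tau u$, the other tests give
\[
b^*+\eta A+\nu(u)>0\qquad\text{and}\qquad\tau b^*+\eta\tau\nu(h)-\nu(u)>0 .
\]
Thus $-2\eta A<\nu(u)<6\eta A$, and
\[
|\nu(g\one_W)|=4\,|\nu(u_+)-\nu(u_-)|<32\eta A=tA .
\]
This proves Equation~\ref{eq:g}.

Now take $g=\sum_{U\in\Pc}\xi_U\one_U$, with independent uniform signs $\xi_U$. Then
\[
\nu\big(g\,\one\{h\ne h(\xs)\}\big)=\sum_{U\in\Pc}\xi_U\,\nu\big(U\cap\{h\ne h(\xs)\}\big).
\]
Fix everything except the sign of the cell $\Pc(\xs)$. For at least one of its two values, the sum is at least as large in absolute value as the term of that cell. Averaging Equation~\ref{eq:g} over the signs therefore bounds the probability in part (b) by $24\cdot1536\,\eps/t\le\kappa\eps/t$.
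\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Clustering classifiers are $\yv$-free, so $R_n\le\Rcl$.

\emph{Lower bound.} Consider an $\eps$-accurate classifier, with $\eps>0$. Since $\rho_n\le1$, we may assume that $\eps\le1/e$. For $K=0$ and $t=n^{-1/2}$, the conclusion $|I|>4n$ of Theorem~\ref{thm:local} is impossible. Thus $n^{-1/2}\le\kappa\eps$, and so $\log(1/\eps)\le C\log n$.

Fix $Q$ and $t\in[n^{-1/2},1]$. Draw $K:=\lceil(\log n)/t\rceil$ hypotheses independently from $Q$. If $r_Q(\xs)>t$, then $n\mu(B_Q(\xs,t))<t^{-2}$, and
\[
\E\big(|I|\,\big|\,\xs\big)=n\int\big(1-\Delta_Q(\xs,\xv)\big)^K\,d\mu(\xv)\le\frac1{t^2}+ne^{-Kt}\le\frac2{t^2}.
\]
For such an $\xs$, we have $|I|\le4/t^2$ with conditional probability at least $1/2$. Theorem~\ref{thm:local}, averaged over the hypotheses, hence gives
\[
\Pb\big(r_Q(\xs)>t\big)\le2\kappa\eps\left(\frac1t+2K\log\frac1\eps\right)\le\frac{C\eps\log^2n}t .
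\]
Consequently,
\[
\E\,r_Q(\xs)\le n^{-1/2}+\int_{n^{-1/2}}^1\frac{C\eps\log^2n}{t}\,dt=O(\eps\log^3n),
\]
uniformly in $Q$. An $\eps$-accurate classifier exists for every $\eps>R_n$, so the lower bound on $R_n$ follows.

\emph{Upper bound.} First let $\Hc_0\subseteq\Hc$ be finite and nonempty, and call the cells that it generates atoms. Consider the finite zero-sum game in which one player chooses a partition $\Pc$ into unions of atoms, the other chooses $h\in\Hc_0$, and the first pays
\[
\imp(h,\Pc)+\sum_{U\in\Pc}\sqrt{\mu(U)/n}.
\]
By Lemma~\ref{lem:part} below, every mixed strategy $Q$ of the second player has a reply that costs at most $(4+\sqrt2)\rho_n\le6\rho_n$. By the minimax theorem, one random partition has expected cost at most $6\rho_n$ against every $h\in\Hc_0$. By Lemma~\ref{lem:vote}, its clustering classifier satisfies
\begin{equation}\label{eq:finite}
\Pb(\hat y^*\ne y^*)\le\min_{h\in\Hc_0}\err(h)+6\rho_n\qquad\text{for every }f.
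\end{equation}

Suppose, in addition, that $\mu(h\ne h')>24\rho_n$ for all distinct $h,h'\in\Hc_0$. Apply Equation~\ref{eq:finite} with $f=h\in\Hc_0$. By Markov's inequality, with probability at least $1/2$ over $\X$ and $\Pc$, the fitted classifier is within distance $12\rho_n$ of $h$. Given $\X$ and $\Pc$, there are at most $2^n$ fitted classifiers, and each is that close to at most one member of $\Hc_0$. Hence $|\Hc_0|\le2^{n+1}$.

We may therefore choose a separated set $\Hc_0$ of maximal size. Every $h\in\Hc$ is within $24\rho_n$ of a member of this set, so Equation~\ref{eq:finite} gives $\Rcl\le30\rho_n$.
\end{proof}

\begin{lemma}\label{lem:part}
For every distribution $Q$ on a finite set $\Hc_0\subseteq\Hc$, there is a partition $\Pc$ into unions of atoms such that
\[
\E_{h\sim Q}\imp(h,\Pc)\le4\,\E\,r_Q(\xs)
\qquad\text{and}\qquad
\sum_{U\in\Pc}\sqrt{\mu(U)/n}\le\sqrt2\,\E\,r_Q(\xs).
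\]
\end{lemma}

\begin{lemma}\label{lem:vote}
For every fixed finite partition $\Pc$, every $f$, and every $h$, the majority vote in $\Pc(\xs)$ satisfies
\[
\Pb(\hat y^*\ne y^*)\le\err(h)+\imp(h,\Pc)+\sum_{U\in\Pc}\sqrt{\mu(U)/n}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:part}]
We drop the subscript $Q$. Both $\Delta$ and $r$ depend only on the atoms, which we treat as the points of a finite pseudometric space. We claim that every point $z$ satisfies
\begin{equation}\label{eq:ball}
\int_{B(z,2r(z))}r\,d\mu\ge\frac1{2n\,r(z)} .
\end{equation}
Start at $z_0:=z$. As long as $B(z_i,r(z_i))$ contains a point where $r<r(z_i)/2$, let $z_{i+1}$ be such a point. The process stops at some $z_\ell$, because $r\ge n^{-1/2}$. Since $\sum_{i\le\ell}r(z_i)\le2r(z)$, the ball $B(z_\ell,r(z_\ell))$ lies in $B(z,2r(z))$. It has mass at least $1/(nr(z_\ell)^2)$, and on it $r\ge r(z_\ell)/2$. As $r(z_\ell)\le r(z)$, Equation~\ref{eq:ball} follows.

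Go through the points in order of increasing $r$. If an existing center is within distance $4r(\xv)$ of the current point $\xv$, assign $\xv$ to such a center. Otherwise, make $\xv$ a center and assign it to itself. Let $z(\xv)$ be the center of $\xv$, and let $\Pc$ consist of the cells $U_z:=\{\xv:z(\xv)=z\}$. By construction,
\[
\Delta(\xv,z(\xv))\le4r(\xv)\qquad\text{and}\qquad r(z(\xv))\le r(\xv).
\]
Since $\imp(h,\Pc)\le\Pb(h(\xs)\ne h(z(\xs)))$, averaging over $h\sim Q$ proves the first inequality.

If the center $z'$ is created after $z$, then $\Delta(z,z')>4r(z')\ge2r(z)+2r(z')$. The balls $B(z,2r(z))$ around the centers are thus disjoint, and Equation~\ref{eq:ball} gives $\sum_z1/(nr(z))\le2\,\E\,r(\xs)$. We also have $\sum_z\mu(U_z)r(z)\le\E\,r(\xs)$. The second inequality follows from these two bounds by the Cauchy--Schwarz inequality.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:vote}]
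Let $a_U:=\E(y^*\one_U(\xs))$ and $\hat a_U:=\frac1n\sum_iy_i\one_U(\xv_i)$. Then
\[
\Pb(\hat y^*\ne y^*)=\frac12-\frac12\sum_{U\in\Pc}\E\big(a_U\sgn(\hat a_U)\big).
\]
Here $a_U\sgn(\hat a_U)\ge|a_U|-2|\hat a_U-a_U|$ and $\E|\hat a_U-a_U|\le\sqrt{\mu(U)/n}$. The quantity $\frac12-\frac12\sum_U|a_U|$ is the smallest error of a classifier that is constant on each cell. It is at most $\err(h)+\imp(h,\Pc)$, as is seen by replacing $h$ with its most common value in each cell.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:log}]
\emph{Clustering.} Fix a partition, and let $f=h$, with $h$ uniform among the $2d$ functions $\pm x_j$. The excess risk then equals the error. We bound the error conditionally on $\xs\in U$.

If $\mu(U)<1/(2n)$, the cell contains no training point with probability at least $1/2$. The prediction is then independent of the sign of $h$, so the error is at least $1/4$.

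If $\mu(U)\ge1/(2n)$, let $m_j:=\E(x_j\,|\,\xv\in U)$. Subadditivity of entropy and Pinsker's inequality give $\sum_jm_j^2\le2\log(1/\mu(U))\le2\log(2n)$. Thus
\[
\frac1d\sum_j|m_j|\le\sqrt{2\log(2n)/d}\le\frac35 .
\]
The prediction is constant on $U$, so the error is at least $\frac1d\sum_j(1-|m_j|)/2\ge1/5$. Averaging over the partition gives $\Rcl\geq1/5$.

\emph{A signed smoother.} Let $k:=\lfloor d/200\rfloor$, $\delta:=(\log k)/k$, and $\theta:=1-2\delta$. Obtain $\zv$ from $\xs$ by flipping each coordinate independently with probability $\delta$. With $\chi_J(\xv):=\prod_{j\in J}x_j$, take $b^*=0$ and
\[
s_i^*:=\frac1n\sum_{|J|\le k}\theta^{|J|}\chi_J(\xv_i)\chi_J(\zv).
\]
Let $f_J:=\E(y^*\chi_J(\xs))$, so that $g(\zv):=\E(y^*|\zv)=\sum_J\theta^{|J|}f_J\chi_J(\zv)$. The binary entropy of $1/200$ is less than $1/20$, so there are at most $2^{d/20}\le\sqrt{2n}$ sets with $|J|\le k$. By Parseval's identity,
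\[
\E\big(\svt\yv-g(\zv)\big)^2\le\theta^{2k}+\sqrt{2/n}\le k^{-4}+\sqrt{2/n}.
\]
The error of $\sgn(\svt\yv)$ exceeds that of $\sgn(g(\zv))$ by at most $\E|\svt\yv-g(\zv)|$. Since $\sgn(g(\zv))$ is the best classifier based on $\zv$, its error is at most $\Pb(h(\zv)\ne y^*)\le\err(h)+\delta$ for every $h\in\Hc$. Hence
\[
R_n\le\delta+k^{-2}+(2/n)^{1/4}=O\left(\frac{\log\log n}{\log n}\right).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dual}]
\emph{Lower bound.} Let $K:=\lfloor1/(8\kappa\eps\log(1/\eps))\rfloor$ and $t:=4\kappa\eps\le1$. Choose $h_1,\dots,h_K$ that create $\Pi^*(K)$ cells, and let $\mu$ be uniform on a set with one point from each cell. By Theorem~\ref{thm:local}, $|I|>4/t^2$ with probability at least $1/2$. Therefore
\[
\frac n{\Pi^*(K)}=\E|I|\ge\frac2{t^2}=\frac1{8\kappa^2\eps^2}.
\]

\emph{Upper bound: the partition.} Now let $K:=\lfloor2v^*/\eps\rfloor$, $M:=\Pi^*(K)$, and $n+1:=\lceil4M/\eps^2\rceil$. In the rest of this proof, impurities are taken under the empirical distribution $\hat\mu$ of $\xv_1,\dots,\xv_n,\xs$.

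We use the following result of \citet{hlw}. Let $V\subseteq\{\pm1\}^m$ have VC dimension at most $v^*$, and join two elements of $V$ if they differ in exactly one coordinate. Then the edges can be oriented so that every out-degree is at most $v^*$.

For any $h_1,\dots,h_{K+1}\in\Hc$, let $V$ be the set of patterns $(h_1(\xv),\dots,h_{K+1}(\xv))$, weighted by $\hat\mu$. Its VC dimension is at most $v^*$. Let $\Pc_{-k}$ be generated by all these hypotheses except $h_k$. The cells of $\Pc_{-k}$ that $h_k$ splits correspond to the edges in direction $k$. Charging each edge to its tail gives
\[
\sum_{k=1}^{K+1}\imp(h_k,\Pc_{-k})=\sum_{\text{edges }\{u,u'\}}\min\{\hat\mu(u),\hat\mu(u')\}\le v^*.
\]
If the hypotheses are drawn independently from any $Q$, symmetry yields
\[
\E\imp(h_{K+1},\Pc_{-(K+1)})\le\frac{v^*}{K+1}\le\frac\eps2 .
\]
On $n+1$ points, there are finitely many hypotheses and finitely many partitions. By the minimax theorem, there is thus a random partition $\Pc$ of the points, with at most $M$ cells, such that $\E\imp(h,\Pc)\le\eps/2$ for every $h\in\Hc$. We choose its distribution as a function of the unordered covariates.

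\emph{Upper bound: the vote.} Put each of the $n+1$ points in a set $T$, independently with probability $1/2$. Let $b^*=0$ and $s_i^*:=\one\{i\in T,\ \xv_i\in\Pc(\xs)\}$. By exchangeability, the error probability equals the expected fraction of mistakes when each of the $n+1$ points is predicted from the others.

Fix the labeled points and a cell $U$, regarded as a set of indices. Let $S$, $S_1$, and $S_0$ be the sums of the labels over $U$, $U\cap T$, and $U\setminus T$. The prediction for a point does not depend on whether that point is in $T$, and for the points of $U\setminus T$ it equals $\sgn(S_1)$. The expected number of mistakes in $U$ is therefore
\begin{align*}
2\,\E\,\big|\{i\in U\setminus T:y_i\ne\sgn(S_1)\}\big|
&=\E\big(|U\setminus T|-\sgn(S_1)S_0\big)\\
&\le\frac{|U|}2-\E|S_1|+\E|S_1-S_0|
\le\frac{|U|-|S|}2+\sqrt{|U|}.
\end{align*}
In the last step, we used $\E S_1=S/2$ and $\E(S_1-S_0)^2=|U|$.

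The term $(|U|-|S|)/2$ is the number of mistakes of the best constant on $U$. For any $h$, its sum over the cells is at most the number of mistakes of $h$ plus $(n+1)\imp(h,\Pc)$. Moreover, $\sum_U\sqrt{|U|}\le\sqrt{M(n+1)}$. Dividing by $n+1$ and taking expectations, we obtain
\[
\Pb(\hat y^*\ne y^*)\le\err(h)+\frac\eps2+\sqrt{\frac M{n+1}}\le\err(h)+\eps .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:exp}]
If $\Hc$ is finite, then $\Pi^*$ is bounded, and Theorem~\ref{thm:dual} gives $N(\eps)=\Theta(\eps^{-2})$. If $\Hc$ is infinite, then $v^*\ge1$. As $\eps\to0$, both arguments of $\Pi^*$ in Theorem~\ref{thm:dual} pass through all large integers, and their logarithms are $(1+o(1))\log(1/\eps)$. This gives the exponent. Furthermore, every finite partition has a cell that is split by some $h\in\Hc$, since otherwise $\Hc$ would be finite. Thus $\Pi^*(K)\ge K+1$, which gives the last claim.
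\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stumps}]
Divide each axis into $q$ equal intervals, and let $\Pc_j$ be the partition generated by the intervals of the first $j$ coordinates. Let $t:=1/(4d)$, so that $t/32=1/(128d)$. For each $j\le d$, apply Lemma~\ref{lem:cut}(b) to $\Pc_{j-1}$ and to each of the $q-1$ stumps $\sgn(x_j-\ell/q)$, $1\le \ell<q$. With probability at least $1-dq\kappa\eps/t\ge3/4$, all the resulting sets $U$ satisfy $|\nu(U)|<tA$. In particular, $A>0$.

The cell $\Pc_j(\xs)$ is obtained from $\Pc_{j-1}(\xs)$ by removing at most two of these sets, namely those of the thresholds adjacent to $\xs$, and the two are disjoint. Hence, on the same event,
\begin{equation}\label{eq:cube}
\nu(\Pc_d(\xs))>A-2dtA=A/2>0 .
\end{equation}
Let $m$ be the number of training points in $\Pc_d(\xs)$, so that $\E m=n/q^d$.

\emph{Part (b).} Equation~\ref{eq:cube} implies that $m\ge1$. Thus $n/q^d\ge3/4$.

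\emph{Part (a).} By Lemma~\ref{lem:cut}(a) with $4\kappa\eps$ in place of $t$, we have $\|\sv\|_2<\kappa\eps A$ with probability at least $3/4$. Together with Equation~\ref{eq:cube} and the Cauchy--Schwarz inequality, this gives $m>1/(4\kappa^2\eps^2)$ with probability at least $1/2$. Thus $n\ge q^d/(8\kappa^2\eps^2)$.

\emph{Part (c).} The lower bound is part (a). For the upper bound, $K$ halfspaces in $\R^d$ create at most $\sum_{i\le d}\binom Ki\le(K+1)^d$ cells. Hence $v^*\le d$ for both classes, and Theorem~\ref{thm:dual} gives $N(\eps)\le4(2d/\eps+1)^d/\eps^2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:reg}]
Choose, symmetrically in the $n+1$ covariates, an $\eps/8$-cover of $\Hc$ under their empirical distribution, of size at most $D:=D(\eps/8)$. Let $\bm P$ be the orthogonal projection onto its span in $\R^{n+1}$, let $\ell_i:=P_{ii}\in[0,1]$, and let $\tilde{\yv}$ contain all $n+1$ labels. Predict label $i$ by
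\[
\hat f_i:=(1-\ell_i)\sum_{j\ne i}P_{ij}\tilde y_j .
\]
This is a $\yv$-free smoother, and
\[
\tilde y_i-\hat f_i=(1-\ell_i)(\tilde{\yv}-\bm P\tilde{\yv})_i+\ell_i(2-\ell_i)\tilde y_i .
\]
By convexity, $(\tilde y_i-\hat f_i)^2\le(\tilde{\yv}-\bm P\tilde{\yv})_i^2+4\ell_i$. Since $\sum_i\ell_i\le D$, every $h\in\Hc$ satisfies
\[
\frac1{n+1}\sum_i(\tilde y_i-\hat f_i)^2\le\frac1{n+1}\sum_i\big(\tilde y_i-h(\xv_i)\big)^2+\frac\eps2+\frac{4D}{n+1},
\]
where $\xv_{n+1}:=\xs$. Taking expectations and using exchangeability proves the bound. The stumps form $2d$ chains of nested sets, so for them $D(\delta)\le2d(1+1/\delta)$.
\end{proof}

\end{document}
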